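\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=7em]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SOPT}{\mathrm{SOPT}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Optimal Partial Transport Registration:\\ NP-Hard in the Plane, Tractable After Slicing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common way to register two weighted point clouds is to minimize a transport cost over a group of transformations. In fixed dimension this problem has a bounded number of unknowns, and each evaluation of its objective is a linear program. We prove that it is nevertheless intractable. Minimizing the quadratic optimal partial transport (OPT) cost over translations of the plane is NP-complete. The balanced problem is NP-hard under rigid motions and under similarities, and also under translations for the cost $|x-y|^p$ with any rational $p\ge1$ other than $2$. Next, we show that slicing removes this obstruction. For arbitrary weights and any fixed dimension, the sliced OPT cost can be minimized exactly over translations in polynomial time, and over rigid motions or similarities in quasi-polynomial time. Finally, we construct planar clouds whose unsliced objective has exponentially many local minima, and clouds on which alternating minimization takes exponentially many steps.
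\end{abstract}

\section{Introduction}
Optimal transport (OT) compares two measures by the least cost of moving one onto the other. Optimal partial transport (OPT) \cite{CM,Fig} also allows mass to be discarded at a price, which suits data with outliers or incomplete overlap. Bai, Schmitzer, Thorpe and Kolouri \cite{BSTK} introduced sliced OPT, which averages the OPT costs of one-dimensional projections. They used it in an iterative heuristic that registers point clouds under rotation, scaling and translation.

The usual reason for slicing is that each evaluation of the cost becomes cheaper. The aim of registration, however, is to find the best transformation, and this raises two questions. Can the best transformation for the unsliced cost be found in polynomial time? If not, does slicing change the answer? There is some evidence that the first answer could be positive. For a fixed transformation the best plan solves a linear program, for a fixed plan the best transformation has a closed form \cite{Ume}, and several special cases have polynomial algorithms \cite{Rote,BSWW,Rubix}.

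We answer both questions for weighted point clouds. Our contributions are the following.
\begin{itemize}
\item We prove that OPT registration is NP-hard in the plane, even under translations (Theorem~\ref{thm:hard}). So are the Euclidean earth mover's distance under translation and the Procrustes--Wasserstein problem. We know of no earlier NP-hardness result for these problems in any fixed dimension.
\item On the line, we prove that the OPT cost consists of polynomially many quadratic pieces as a function of the translation, whatever the weights (Theorem~\ref{thm:line}). Sliced registration in fixed dimension is then solvable exactly in polynomial time for translations. We also solve it in quasi-polynomial time for the similarity model of \cite{BSTK} (Theorem~\ref{thm:sliced}). Under the exponential time hypothesis (ETH), the unsliced problems need exponential time.
\item We show that the unsliced objective can have exponentially many strict local minima, and that the standard alternating method can take exponentially many steps (Corollary~\ref{cor:icp}).
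\end{itemize}
The hardness is of the weak kind: masses and coordinates are written in binary, and the reductions use exponentially large ratios between masses. They do not apply to clouds of unit masses.

\section{Related Work}
\noindent\textbf{Transport under transformations}. Cohen and Guibas \cite{CG} studied the earth mover's distance between weighted clouds under transformations, including the partial case, and proposed alternating between the plan and the transformation. Cabello et al.\ \cite{CGKR} gave approximation schemes in the plane. Bringmann et al.\ \cite{BSWW} gave exact polynomial algorithms for translations in fixed dimension with unit masses and $\ell_1$ or $\ell_\infty$ ground cost.

\noindent\textbf{Unit masses and quadratic cost}. Rote \cite{Rote} proved that only polynomially many injections of a smaller cloud into a larger one are needed along a line of translations; see \cite{BA,AKK} for the planar problem. Bhattacharjee, Campbell and Shome \cite{Rubix} solved balanced planar registration under rotations in polynomial time. For rational weights their bound is polynomial in the common denominator, hence pseudo-polynomial. Theorem~\ref{thm:hard}(c) shows that no polynomial algorithm exists in that case unless $\mathrm P=\mathrm{NP}$.

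\noindent\textbf{Partial transport on the line}. The algorithms of \cite{SPOT,BSTK,Ang} treat unit masses at a fixed position. Here the masses are arbitrary and the position varies.

\noindent\textbf{Parametric optimization}. Minimizing a quadratic with one negative eigenvalue over a general polytope is NP-hard \cite{PV,Mat}. Our gadget is a planar relative of Zadeh's network \cite{Zad}, and the idea of encoding \textsc{Partition} by two oppositely perturbed copies of such a network is due to Disser and Skutella \cite{DS}. What we add is an exact formula for the gadget and its realization by Euclidean costs between linearly many points in the plane. Our quasi-polynomial algorithm reduces to parametric shortest paths, where it follows the path-doubling argument of Gusfield \cite{Gus} (see also \cite{GR}) and counts sign patterns round by round as in \cite{Mul}.

\section{Background of Optimal (Partial) Transport}
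Let $\mu=\sum_{i=1}^n a_i\delta_{x_i}$ and $\nu=\sum_{j=1}^m b_j\delta_{y_j}$ be measures on $\R^d$ with positive masses. We call their atoms \emph{sources} and \emph{targets}, and write $\mu+t$ for the translate of $\mu$. The cost is $c_{ij}=|x_i-y_j|^p$, with $p=2$ unless stated otherwise. Inputs to algorithms are rational.

\noindent\textbf{Optimal partial transport}. A \emph{plan} is a matrix $\gamma\ge0$ whose unused masses $s_i=a_i-\sum_j\gamma_{ij}$ and $s'_j=b_j-\sum_i\gamma_{ij}$ are nonnegative. An atom is \emph{free} if its unused mass is positive, and \emph{saturated} otherwise. For $\lambda>0$,
\[
\OPT_\lambda(\mu,\nu)=\min_\gamma C(\gamma),\qquad C(\gamma)=\sum_{i,j}c_{ij}\gamma_{ij}+\lambda\sum_i s_i+\lambda\sum_j s'_j .
\]
When the total masses agree, $\OT(\mu,\nu)$ is the minimum over plans that saturate every atom.

\noindent\textbf{Duality}. Potentials $(\Phi,\Psi)$ are feasible if $\Phi_i+\Psi_j\le c_{ij}$ and $\Phi_i,\Psi_j\le\lambda$. We have
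\begin{equation}\label{eq:dual}
C(\gamma)=\sum_i a_i\Phi_i+\sum_j b_j\Psi_j+\sum_{i,j}(c_{ij}-\Phi_i-\Psi_j)\gamma_{ij}+\sum_i(\lambda-\Phi_i)s_i+\sum_j(\lambda-\Psi_j)s'_j .
\end{equation}
A plan and feasible potentials are both optimal exactly when the last three sums vanish. We call the coefficients in those three sums the \emph{reduced costs}. For $\OT$, all terms and constraints involving $\lambda$ are omitted.

\begin{lemma}\label{lem:stable}
Consider $\OPT_\lambda$ or $\OT$. Suppose that, for some optimal potentials, each reduced cost is either $0$ or at least $\delta$. If $\|c'-c\|_\infty<\delta/(n+m)$, then every optimal plan for $c'$ is optimal for $c$.
\end{lemma}
\begin{proof}
Let $\gamma,\gamma'$ be optimal for $c,c'$. Add a node that carries the unused masses. Then $\gamma'-\gamma$ is a circulation, so it is a positive combination of simple cycles whose signs agree with its own. Every variable with a positive reduced cost vanishes at $\gamma$, and so can only increase along these cycles. By \eqref{eq:dual}, each cycle changes the $c$-cost at a rate that is $0$ or at least $\delta$. Its rate for $c'$ differs by less than $\delta$. If $\gamma'$ were not optimal for $c$, some cycle would have a positive rate for both costs, and removing it would improve $\gamma'$ for $c'$.
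\end{proof}

\noindent\textbf{Registration}. Given a family $\mathcal G$ of maps containing the identity, the registration problem is to decide whether $\inf_{g\in\mathcal G}\OPT_\lambda(g_\#\mu,\nu)$ is at most a given number, and likewise for $\OT$. \emph{Similarities} are the maps $x\mapsto sRx+t$ with $s\ge0$ and $R\in SO(d)$, and \emph{rigid motions} are those with $s=1$.

\begin{lemma}\label{lem:large}
Suppose that the total masses agree and all masses are multiples of $1/q$. If $2\lambda>q\,\OT(\mu,\nu)$, then $\inf_{\mathcal G}\OPT_\lambda(g_\#\mu,\nu)=\inf_{\mathcal G}\OT(g_\#\mu,\nu)$.
\end{lemma}
\begin{proof}
Always $\OPT_\lambda\le\OT$. By integrality of network flows, for each $g$ some optimal partial plan has entries that are multiples of $1/q$. Either it saturates all atoms, or it costs at least $2\lambda/q>\OT(\mu,\nu)$.
\end{proof}

\section{Registration in the Plane}
\begin{theorem}\label{thm:hard}
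Fix $d\ge2$. Registration in $\R^d$ is NP-hard in each of the following cases:
\begin{enumerate}
\item[(a)] $\OPT_\lambda$ under translations, for $p=2$;
\item[(b)] $\OT$ or $\OPT_\lambda$ under translations, for every fixed rational $p\ge1$ with $p\ne2$;
\item[(c)] $\OT$ or $\OPT_\lambda$ under rigid motions or under similarities, for $p=2$.
\end{enumerate}
Problem (a) is NP-complete. Under ETH, none of these problems can be solved in time $2^{o(n+m)}$ times a polynomial in the input length.
\end{theorem}
The only translation problem missing from this list is $\OT$ with $p=2$, which is solved by aligning the barycenters. We prove (a) in this section. Parts (b) and (c) use the same gadget and are proved in Appendix~\ref{app}.

\subsection{A Folding Gadget}
Call a sequence $w=(w_1,\dots,w_k)$ of positive integers \emph{superincreasing} if $w_i>\sum_{j<i}w_j$ for all $i$. Put
\[
Z_i=\Big\{\sum_{j\le i}\sigma_jw_j:\sigma_j=\pm1\Big\},\qquad E_i(\tau)=\max_{z\in Z_i}\Big(z\tau-\frac{z^2}2\Big)=\frac{\tau^2-\dist(\tau,Z_i)^2}{2},
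\]
and write $Z_w=Z_k$ and $E_w=E_k$. The function $E_i$ is even, its Lipschitz constant is $\sum_{j\le i}w_j$, and $E_0=0$. The positive elements of $Z_i$ form the set $w_i+Z_{i-1}$, so
\begin{equation}\label{eq:fold}
E_i(\tau)=w_i|\tau|+E_{i-1}(|\tau|-w_i)-w_i^2/2 .
\end{equation}
We realize each step of this recursion with six atoms.

\begin{definition}
Let $0<\rho\le1/(2k)$ and $R_i=1-(k-i)\rho$. Let $e_i=(1,0)$ if $k-i$ is even and $e_i=(0,1)$ otherwise. For signs $\alpha,\beta$, the \emph{core} of $w$ has targets and sources
\[
y_i^\alpha=\alpha R_ie_i\quad(0\le i\le k),\qquad x_i^{\alpha\beta}=(R_i-\rho/2)(\alpha e_i+\beta e_{i-1})\quad(1\le i\le k).
\]
For $1\le i\le k$, the source $x_i^{\alpha\beta}$ has mass $2w_i$ and the target $y_{i-1}^\beta$ has mass $2w_{i-1}+(2-\beta)w_i$, where $w_0=0$. The two \emph{terminals} $y_k^\pm=(\pm1,0)$ have mass $4w_k$ each.
\end{definition}

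The nearest targets of $x_i^{\alpha\beta}$ are its \emph{outer} target $y_i^\alpha$ and its \emph{inner} target $y_{i-1}^\beta$. Both are at squared distance $(R_i-\rho/2)^2+\rho^2/4\le1$. The squared distance to any other target is larger by at least $2\rho^2$, because consecutive targets on a half-axis are $2\rho$ apart.

A \emph{core plan} sends every source to its two nearest targets and saturates all atoms except possibly the terminals. It delivers total mass $4w_k$ to the terminals. The \emph{reference plan} sends mass $(1+\beta/2)w_i$ from $x_i^{\alpha\beta}$ to its outer target and the rest to its inner target. It is a core plan, and it delivers $2w_k$ to each terminal.

\begin{lemma}\label{lem:core}
Let $\eta>0$ and $\pi^\pm\in\R$. Give $x_i^{\alpha\beta}$ the unit cost $-\eta\beta w_i/2$ to its outer target and $0$ to its inner target. Charge an additional $\pi^\pm$ per unit delivered to $y_k^\pm$. Then the least cost of a core plan is
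\[
2w_k(\pi^++\pi^-)-\eta\,E_w\Big(\frac{\pi^+-\pi^-}{\eta}\Big)-\frac{3\eta}2\sum_i w_i^2 .
\]
\end{lemma}
\begin{proof}
By scaling, assume $\eta=1$. The terminal capacities are redundant. Introduce a real multiplier $\pi_i^\pm$ for each target with $i<k$, and set $\pi_k^\pm=\pi^\pm$. By duality, the least cost is the maximum of
\[
\sum_{i=1}^k\Big[\sum_{\alpha,\beta}2w_i\min\{\pi_i^\alpha-\beta w_i/2,\ \pi_{i-1}^\beta\}-\sum_\beta\big(2w_{i-1}+(2-\beta)w_i\big)\pi_{i-1}^\beta\Big].
\]
Since $2\min\{a,b\}=a+b-|a-b|$, this equals $2w_k(\pi^++\pi^-)-\sum_iT_i$, where
\[
T_i=w_i\sum_{\alpha,\beta}\big|\pi_i^\alpha-\pi_{i-1}^\beta-\beta w_i/2\big|-w_i(\pi_{i-1}^+-\pi_{i-1}^-).
\]
We show by induction that the minimum of $T_1+\dots+T_i$ over the multipliers of index less than $i$ is $E_i(\pi_i^+-\pi_i^-)+\frac32\sum_{j\le i}w_j^2$.

Write $a=\pi_i^+$, $b=\pi_i^-$, $a'=\pi_{i-1}^++w_i/2$ and $b'=\pi_{i-1}^--w_i/2$. Apart from the constant supplied by the induction hypothesis, we must minimize
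\[
w_i\big(|a-a'|+|b-a'|-a'\big)+w_i\big(|a-b'|+|b-b'|+b'\big)+w_i^2+E_{i-1}(a'-b'-w_i).
\]
The first term is minimized at $a'=\max\{a,b\}$ and the second at $b'=\min\{a,b\}$. Each grows at rate at least $w_i$ away from its minimizer, while $E_{i-1}$ has Lipschitz constant less than $w_i$. So this point minimizes the whole expression. The value is $w_i|a-b|+w_i^2+E_{i-1}(|a-b|-w_i)$, which is $E_i(a-b)+\frac32w_i^2$ by \eqref{eq:fold}.
\end{proof}

To produce the costs of Lemma~\ref{lem:core} geometrically, we \emph{displace} each source $x=x_i^{\alpha\beta}$ by the vector $\xi_x$ parallel to $y_{i-1}^\beta-y_i^\alpha$ that satisfies
\begin{equation}\label{eq:xi}
p\,\xi_x\cdot(y_{i-1}^\beta-y_i^\alpha)=-\eta\beta w_i/2 .
\end{equation}
Then $|\xi_x|\le\eta w_k$. For $p=2$, the outer cost minus the inner cost becomes exactly $-\eta\beta w_i/2$.

\subsection{Hardness for Translations}
\begin{proposition}\label{pro:land}
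Let $\mathcal W$ be a list of one or two superincreasing sequences of length $k$. In polynomial time one can construct planar measures $\mu,\nu$ with $|\mathcal W|(6k+6)+2$ atoms in total, and rationals $C_0$ and $\eta,t_0>0$, such that
\begin{equation}\label{eq:land}
\OPT_3(\mu+t,\nu)=C_0+\frac\eta2\sum_{w\in\mathcal W}\dist\big(v,Z_w\times\{0\}\big)^2\qquad\text{for }|t|\le t_0,\quad v=\frac{16\,t}{\eta}.
\end{equation}
The disk $|t|<t_0$ contains every global minimizer, and every $t$ with $v\in Z_w\times\{0\}$ for some $w\in\mathcal W$.
\end{proposition}
\begin{proof}
Take $\rho=1/(2k)$. Complete the core of each $w$ to a \emph{gadget} by adding sources $x_*^\pm=(\pm2,0)$ and targets $y_*^\pm=(\pm4,0)$, each of mass $4w_k$. If there is a second gadget, translate it by $(0,10)$. Add an \emph{anchor}, consisting of a source and a target of mass $M$, both at $(0,-10)$.

\emph{Optimal plans.} Set $\Psi=3$ on the targets $y_*^\pm$ and $\Psi=0$ on all others. Let $\Phi$ be the squared distance from each source to its nearest target. These potentials are feasible for $\lambda=3$. The pairs of zero reduced cost are the nearest-target pairs and the pairs $(x_*^\pm,y_*^\pm)$. The atoms with potential $\lambda$ are the $y_*^\pm$. Every nonzero reduced cost is at least $\rho^2$.

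Call a plan \emph{admissible} if it uses only these pairs and saturates all atoms except possibly the $y_*^\pm$. On each gadget, such a plan consists of an arbitrary core plan, with terminal loads $f^\pm$ say, together with mass $4w_k-f^\pm$ from $x_*^\pm$ to $y_k^\pm$ and mass $f^\pm$ from $x_*^\pm$ to $y_*^\pm$. Admissible plans exist, so by \eqref{eq:dual} they are exactly the optimal plans.

Now displace the core sources as in \eqref{eq:xi}, move the anchor target by $\zeta$, and translate all sources by $t$. By Lemma~\ref{lem:stable} there is $t_0=\Theta(k^{-3})$, independent of $M$, such that all optimal plans are admissible whenever $|t|$, $|\zeta|$ and all $|\xi_x|$ are at most $t_0$.

\emph{The formula.} Expand $|x+t-y|^2=|x-y|^2+2t\cdot x+|t|^2-2t\cdot y$. Terms that depend only on a saturated atom have the same sum for all admissible plans. The remaining costs on each gadget are those of Lemma~\ref{lem:core}, with $\pi^+-\pi^-=-16t_1$ and with $\pi^++\pi^-$ affine in $t$. Let $M_0$ be the total source mass of the gadgets. For $|t|\le t_0$ we obtain
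\[
\OPT_3(\mu+t,\nu)=C_1+\ell\cdot t+M_0|t|^2+M|t-\zeta|^2-\eta\sum_{w\in\mathcal W}E_w(16t_1/\eta).
\]
Here $C_1$ and $\ell$ are explicit, rational, independent of $M$ and $\zeta$, and bounded as $\eta\to0$. Choose $M=128|\mathcal W|/\eta-M_0$ and $\zeta=\ell/(2M)$. The linear term cancels, and the quadratic term becomes $|\mathcal W|\eta|v|^2/2$. The definition of $E_w$ now gives \eqref{eq:land}.

\emph{Other translations.} Let $W$ be the total mass of all gadget atoms. At $t=\zeta$, matching only the anchor costs $3W$. At any $t$, at most $W$ of the anchor source can go to gadget targets, so the cost is at least $(M-W)\min\{|t-\zeta|^2,3\}$. For small $\eta$, every global minimizer therefore satisfies $|t-\zeta|^2\le3W/(M-W)$, and lies in the disk $|t|<t_0$. All requirements on $\eta$ hold once $1/\eta$ exceeds a fixed polynomial in $k$ and $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
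\textsc{Partition} asks whether positive integers $q_1,\dots,q_k$ admit signs with $\sum_i\sigma_iq_i=0$. It is NP-complete, and under ETH it cannot be solved in time $2^{o(k)}$ times a polynomial \cite{JLL}. Put
\begin{equation}\label{eq:w}
S=\sum_iq_i,\qquad w_i=4^iS+q_i,\qquad w_i'=4^iS-q_i .
\end{equation}
Both sequences are superincreasing. The equation $\sum_i\sigma_iw_i=\sum_i\sigma_i'w_i'$ reads
\[
S\sum_i(\sigma_i-\sigma_i')4^i=-\sum_i(\sigma_i+\sigma_i')q_i .
\]
The right side has absolute value at most $2S$. The left side has absolute value at least $8S$ unless $\sigma=\sigma'$. Hence $Z_w\cap Z_{w'}\ne\emptyset$ exactly when the instance has a solution.

Apply Proposition~\ref{pro:land} to $w,w'$. If the sets meet, the minimum is $C_0$. Otherwise they are disjoint sets of integers, and the minimum is at least $C_0+\eta/4$. The reduction uses $O(k)$ atoms, which gives the statement under ETH.

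For membership in NP, guess a vertex of the polytope of plans. Its cost is a convex quadratic in $t$ with rational coefficients, and can be minimized exactly.
\end{proof}

\section{Registration by Sliced Optimal Partial Transport}
Throughout this section $p=2$.

\subsection{Weighted Partial Transport on the Line}
Let $x_1\le\dots\le x_n$ and $y_1\le\dots\le y_m$ be real numbers. The \emph{components} of a plan are those of the bipartite graph on all atoms whose edges are the pairs with $\gamma_{ij}>0$. For a component $K$, let $I(K)$ be the smallest closed interval containing its atoms.

\begin{lemma}\label{lem:order}
Suppose that all $n+m$ positions are distinct, and consider an optimal plan.
\begin{enumerate}
\item[(i)] A free atom outside a component $K$ lies outside $I(K)$.
\item[(ii)] Each component consists of consecutive sources and consecutive targets. Components that contain an edge occur in the same order in both clouds.
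\end{enumerate}
\end{lemma}
\begin{proof}
If a free atom lay strictly between the endpoints of an edge, redirecting some mass to it would shorten that edge. The edges of $K$ cover $I(K)$, which proves (i).

By strict convexity of the cost, there are no edges $(i,j)$ and $(i',j')$ with $i<i'$ and $j>j'$. Suppose that a source $x\notin K$ lies between two sources of $K$. By (i) it is saturated, so it has an edge. Since $K$ is connected, some target $y\in K$ has neighbors on both sides of $x$. The absence of crossings forces the edge of $x$ to end at $y$, a contradiction. The argument for targets is the same, and the last assertion again follows from the absence of crossings.
\end{proof}

This lemma gives a shortest path formulation whose size does not depend on the masses. Consider the acyclic graph with nodes $(i,j)$, where $0\le i\le n$ and $0\le j\le m$. An arc from $(i,j)$ to a different node $(i',j')$, with $i\le i'$ and $j\le j'$, represents the block of sources $i+1,\dots,i'$ and targets $j+1,\dots,j'$. Let $D$ be the absolute difference between the source and target masses of the block. There is one arc for each atom on a heaviest side of the block whose mass is at least $D$. The plan of this arc discards mass $D$ from that atom and matches the rest in increasing order. The length of the arc is the transport cost of this plan plus $\lambda D$. The arcs and their plans depend only on the two ordered lists of masses.

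\begin{proposition}\label{pro:path}
$\OPT_\lambda(\mu,\nu)$ is the length of a shortest path from $(0,0)$ to $(n,m)$.
\end{proposition}
\begin{proof}
Each path gives a plan whose cost is its length. For the converse, we may assume by continuity that all positions are distinct. Take an optimal plan that is a vertex of the polytope of plans. Each component has at most one free atom, since otherwise the plan could be perturbed in both directions along a path joining two of them. By Lemma~\ref{lem:order}(ii) and the absence of crossings, each component is the plan of an arc, and these arcs can be arranged into a path.
\end{proof}

\begin{theorem}\label{thm:line}
For arbitrary masses, $F(t)=\OPT_\lambda(\mu+t,\nu)$ consists of at most $2nm(n+m)^2$ pieces, each a polynomial of degree at most two on an interval. The pieces, with an optimal plan for each, can be computed in polynomial time.
\end{theorem}
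\begin{proof}
Merge repeated points within each cloud. A bound on the number of pieces is preserved under pointwise limits of this kind, as one sees by passing to a subsequence along which the breakpoints converge. So we may perturb the masses and assume that no nonempty set of sources has the same mass as a set of targets.

Every component of every plan now contains a free atom. In an optimal plan that atom has potential $\lambda$, which determines all potentials in its component. Thus the optimal potentials are unique for each $t$, and each agrees with one of finitely many polynomials in $t$. They are locally bounded and have a closed graph, so they are continuous and piecewise polynomial. Set
\[
\varphi_i=\tfrac12\big((x_i+t)^2-\Phi_i\big),\qquad \psi_j=\tfrac12\big(y_j^2-\Psi_j\big)-ty_j .
\]
The constraint $\Phi_i+\Psi_j\le(x_i+t-y_j)^2$ becomes $\varphi_i+\psi_j\ge x_iy_j$. Call a pair \emph{tight} if equality holds.

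\emph{Step 1: $\psi_{j'}-\psi_j$ is nonincreasing in $t$ when $j<j'$.} Exclude the finitely many $t$ at which a source meets a target or two distinct polynomials from the list above agree. Fix an optimal plan. Choose a free atom in the component $K$ of $y_j$, and let $z$ be its current position. If that atom is a source, its $\varphi$ has derivative $z$. If it is a target, its $\psi$ has derivative $-z$. Following the edges of $K$ gives $\dot\psi_j=-z$. Define $K'$ and $z'$ in the same way for $y_{j'}$. We must show that $z\le z'$, and may assume $K\ne K'$.

Suppose $z>z'$. By Lemma~\ref{lem:order}(i), we have $z>\max I(K')$ and $z'<\min I(K)$. If $K=\{y_j\}$ or $K'=\{y_{j'}\}$, this contradicts $y_j<y_{j'}$. Otherwise $K$ precedes $K'$ in both clouds, so $z\le\max I(K)<\max I(K')$, again a contradiction.

\emph{Step 2: division into epochs.} Let $l_i(t)$ and $u_i(t)$ be the least and greatest $j$ that maximize $x_iy_j-\psi_j(t)$. By Step 1, both are nondecreasing in $t$. So $\R$ splits into at most $2nm$ intervals, called \emph{epochs}, on which all of them are constant. Comparing the maxima for two sources shows that $u_i\le l_{i'}$ when $i<i'$.

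\emph{Step 3: one epoch.} Define $h_1=0$. Put $h_{j+1}-h_j=x_i(y_{j+1}-y_j)$ if $l_i\le j<u_i$ for some $i$, which is then unique, and put $h_{j+1}=h_j$ otherwise. The number $g_i=x_iy_j-h_j$ is the same for all $j\in[l_i,u_i]$. Both $h$ and $g$ are constant during the epoch.

A tight pair $(i,j)$ has $j\in[l_i,u_i]$, and therefore $g_i-\varphi_i=\psi_j-h_j$. This quantity is thus constant on each component of the graph of tight pairs. At a source or target with potential $\lambda$, it equals
\[
g_i-\tfrac12\big((x_i+t)^2-\lambda\big)\qquad\text{or}\qquad\tfrac12(y_j^2-\lambda)-ty_j-h_j,
\]
respectively. These $n+m$ polynomials are distinct and have degree at most two. Two of them agree at no more than $(n+m)(n+m-1)$ values of $t$ in total.

At any other interior point of the epoch, each tight component contains exactly one atom with potential $\lambda$. By continuity, at nearby $t$ no new pair becomes tight and no new atom reaches potential $\lambda$. Every atom must then remain joined to the same atom of potential $\lambda$ by tight pairs. Hence all potentials, and so $F=\sum a_i\Phi_i+\sum b_j\Psi_j$, are locally polynomial. Each epoch therefore contributes at most $(n+m)^2$ pieces.

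\emph{Algorithm.} In the graph of Proposition~\ref{pro:path}, the distance from $(0,0)$ to $(i,j)$ is the OPT cost of the first $i$ sources and the first $j$ targets. It obeys the same bound on the number of pieces. Compute these functions of $t$ in topological order, storing a path with each piece. Each step takes the lower envelope of polynomially many quadratic pieces. The coefficients are costs of paths, so they have polynomial bit length.
\end{proof}

\subsection{Exact Sliced Registration}
As in the numerical scheme of \cite{BSTK}, fix directions $\theta_1,\dots,\theta_N\in\R^d$ and penalties $\lambda_1,\dots,\lambda_N$, and put
\[
\SOPT(\mu,\nu)=\frac1N\sum_{l=1}^N\OPT_{\lambda_l}\big(\langle\theta_l,\cdot\rangle_\#\mu,\langle\theta_l,\cdot\rangle_\#\nu\big).
\]
The directions and penalties are part of the input.

\begin{theorem}\label{thm:sliced}
Fix $d$. For arbitrary masses, a global minimizer of $g\mapsto\SOPT(g_\#\mu,\nu)$ can be computed exactly
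\begin{enumerate}
\item[(a)] over translations, in polynomial time;
\item[(b)] over rigid motions, similarities or affine maps, in time $(N(n+m))^{O(\log(n+m))}$ times a polynomial in the input length.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Apply Theorem~\ref{thm:line} to each slice. Its breakpoints give polynomially many hyperplanes $\langle\theta_l,t\rangle=\text{const}$. Their arrangement can be constructed in polynomial time \cite{EOS}, since each sign test involves a bounded number of square roots. On each full-dimensional cell, the objective is the average cost of a fixed tuple of plans. This cost is a nonnegative convex quadratic, and it bounds the objective from above on all of $\R^d$. Hence the objective is the minimum of these quadratics. Minimize each of them and return the best result.

(b) Write $g(x)=Ax+t$. We run a shortest path algorithm on all slices at once, treating $(A,t)$ as unknown. Its first round sorts the projected sources by testing the signs of $\langle\theta_l,A(x_i-x_{i'})\rangle$. This fixes the graphs of Proposition~\ref{pro:path}. Their arc lengths are polynomials of degree at most two in $(A,t)$.

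Then, for $r=0,1,\dots,\lceil\log_2(n+m)\rceil$, it selects for each pair of nodes a shortest path with at most $2^r$ arcs. For $r=0$ it compares parallel arcs. For $r>0$ it compares the concatenations of two paths selected in the previous round.

Each round makes $P=N(n+m)^{O(1)}$ sign tests, all known at the start of the round. Each test is affine in the $Q=O_d(1)$ monomials of degree one or two in $(A,t)$. A round therefore has $O(P^Q)$ possible outcomes, which can be listed from a hyperplane arrangement in $\R^Q$. Branching over all outcomes produces $(N(n+m))^{O(\log(n+m))}$ tuples of plans. Every tuple is feasible for every $g$, and for each $g$ at least one is optimal.

It remains to minimize the cost of each tuple over the given family of maps. This is a problem in a fixed number of real variables with constraints of fixed degree, and it is solvable exactly in polynomial time \cite{BPR}.
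\end{proof}

\section{Applications}
\subsection{Alternating Minimization}
The method of Cohen and Guibas \cite{CG} computes an optimal plan for the current translation, and then an optimal translation for that plan. Its nearest-neighbor analogue, the iterative closest point algorithm, takes polynomially many steps under translations in fixed dimension \cite{ESE}. With weighted partial transport this is no longer true.

\begin{corollary}\label{cor:icp}
For every $k$ there are planar measures with $6k+8$ atoms and data of polynomial bit length such that $t\mapsto\OPT_3(\mu+t,\nu)$ has at least $2^k$ strict local minima. There are also such measures, and a starting translation, for which alternating minimization visits $2^k$ distinct translations, however ties are broken.
\end{corollary}
\begin{proof}
Apply Proposition~\ref{pro:land} to $w_i=2^{i-1}$. The set $Z_w$ consists of the $2^k$ odd integers of absolute value less than $2^k$, which proves the first claim.

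For the second, take $\eta$ small and add $(16/M,0)$ to $\zeta$. This adds $-2\eta v_1$ and a constant to \eqref{eq:land}. At $v=(z,0)$ with $z\in Z_w$, the objective has gradient $(-2\eta,0)$ with respect to $v$. Any optimal plan there transports the whole source mass $128/\eta$, so its cost is a quadratic in $v$ with Hessian $\eta I$. This quadratic touches the objective from above and so has the same gradient. Its minimizer is $(z+2,0)$. Started at the least element of $Z_w$, the method visits all of $Z_w$.
\end{proof}

By contrast, the sliced objective has polynomially many strict local minima over translations. Each is the unique minimizer of one of the quadratics in the proof of Theorem~\ref{thm:sliced}(a).

\subsection{High-Accuracy Registration}
In each of our reductions, positive and negative instances are separated by a relative gap of at least $2^{-\mathrm{poly}}$, where the polynomial is in the input length. Unless $\mathrm P=\mathrm{NP}$, no problem in Theorem~\ref{thm:hard} has a $(1+\varepsilon)$-approximation whose running time is polynomial in the input length and $\log(1/\varepsilon)$. For the Euclidean earth mover's distance under translation, the polynomial dependence on $1/\varepsilon$ in \cite{CGKR} therefore cannot be made polylogarithmic.

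\section{Conclusion and future work}
For weighted clouds, slicing changes the complexity of global registration. The unsliced problem is NP-hard in the plane, and its objective can have exponentially many local minima. The sliced problem in fixed dimension is polynomial for translations and quasi-polynomial for similarities. We have not tried to make the exponents practical. We also leave open whether sliced partial registration under similarities can be solved in polynomial time.

{\small
\begin{thebibliography}{99}
\bibitem{AKK} P.~K. Agarwal, H.~Kaplan, G.~Kipper, W.~Mulzer, G.~Rote, M.~Sharir, A.~Xiao. Approximate minimum-weight matching with outliers under translation. ISAAC, 2018.
\bibitem{Ang} S.~Angrick et al. Computing all optimal partial $p$-Wasserstein matchings on the line. arXiv:2608.18875, 2026.
\bibitem{BSTK} Y.~Bai, B.~Schmitzer, M.~Thorpe, S.~Kolouri. Sliced optimal partial transport. CVPR, 2023. arXiv:2212.08049.
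\bibitem{BPR} S.~Basu, R.~Pollack, M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.
\bibitem{BA} R.~Ben-Avraham et al. Partial-matching and Hausdorff RMS distance under translation: combinatorics and algorithms. arXiv:1411.7273, 2014.
\bibitem{Rubix} S.~S. Bhattacharjee, D.~Campbell, R.~Shome. Rubix: global correspondence-free point set alignment through assignment geometry. arXiv:2610.10408, 2026.
\bibitem{SPOT} N.~Bonneel, D.~Coeurjolly. SPOT: sliced partial optimal transport. \emph{ACM Trans. Graph.} 38, 2019.
\bibitem{BSWW} K.~Bringmann, F.~Staals, K.~Wegrzycki, G.~van Wordragen. Fine-grained complexity of earth mover's distance under translation. SoCG, 2024.
\bibitem{CGKR} S.~Cabello, P.~Giannopoulos, C.~Knauer, G.~Rote. Matching point sets with respect to the earth mover's distance. \emph{Comput. Geom.} 39, 2008.
\bibitem{CM} L.~Caffarelli, R.~McCann. Free boundaries in optimal transport and Monge--Amp\`ere obstacle problems. \emph{Ann. of Math.} 171, 2010.
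\bibitem{CG} S.~Cohen, L.~Guibas. The earth mover's distance under transformation sets. ICCV, 1999.
\bibitem{DS} Y.~Disser, M.~Skutella. The simplex algorithm is NP-mighty. SODA, 2015.
\bibitem{EOS} H.~Edelsbrunner, J.~O'Rourke, R.~Seidel. Constructing arrangements of lines and hyperplanes with applications. \emph{SIAM J. Comput.} 15, 1986.
\bibitem{ESE} E.~Ezra, M.~Sharir, A.~Efrat. On the performance of the ICP algorithm. \emph{Comput. Geom.} 41, 2008.
\bibitem{Fig} A.~Figalli. The optimal partial transport problem. \emph{Arch. Ration. Mech. Anal.} 195, 2010.
\bibitem{GR} K.~Gajjar, J.~Radhakrishnan. Parametric shortest paths in planar graphs. FOCS, 2019.
\bibitem{Gus} D.~Gusfield. \emph{Sensitivity Analysis for Combinatorial Optimization}. PhD thesis, UC Berkeley, 1980.
\bibitem{JLL} K.~Jansen, F.~Land, K.~Land. Bounding the running time of algorithms for scheduling and packing problems. \emph{SIAM J. Discrete Math.} 30, 2016.
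\bibitem{Mat} T.~Matsui. NP-hardness of linear multiplicative programming and related problems. \emph{J. Global Optim.} 9, 1996.
\bibitem{Mul} K.~Mulmuley. Lower bounds in a parallel model without bit operations. \emph{SIAM J. Comput.} 28, 1999.
\bibitem{PV} P.~Pardalos, S.~Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. \emph{J. Global Optim.} 1, 1991.
\bibitem{Rote} G.~Rote. Partial least-squares point matching under translations. EuroCG, 2010.
\bibitem{Ume} S.~Umeyama. Least-squares estimation of transformation parameters between two point patterns. \emph{IEEE Trans. PAMI} 13, 1991.
\bibitem{Zad} N.~Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. \emph{Math. Program.} 5, 1973.
\end{thebibliography}
}

\appendix
\section{Proof of Theorem~\ref{thm:hard}(b) and (c)}\label{app}
By Lemma~\ref{lem:large} it suffices to treat $\OT$. We first work in the plane, with translations in case (b) and with orthogonal maps in case (c). Let $w,w'$ be as in \eqref{eq:w}. We reproduce \eqref{eq:land} up to a small error.

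\paragraph{Balanced gadgets.} Let $L\ge4$ be an integer and $h=(L^2+2L-1)/(2L)$. Complete the core of $w$ with two sources $x_*^\pm=(\pm L,h)$ and one target $y_*=(0,L)$, each of mass $4w_k$. The source $x_*^\pm$ is at the same distance $r=((L-1)^2+h^2)^{1/2}>1$ from $y_k^\pm$ and from $y_*$. Its squared distance to any other core target is larger by at least $4\rho(L-1)$ on the horizontal axis, and by at least $2L-1-2h\ge1$ on the vertical axis. The nearest targets of the core sources do not change.

A core plan with terminal loads $f^\pm$ extends uniquely to a balanced plan that uses only nearest targets: $x_*^\pm$ sends $f^\pm$ to $y_*$ and the rest to $y_k^\pm$. Center the gadgets of $w$ and $w'$ at $(-20L,0)$ and $(0,-20L)$, and displace their core sources as in \eqref{eq:xi}. Let $W$ be the total mass of their atoms. It bounds $|z|$ for all $z\in Z_w\cup Z_{w'}$.

\paragraph{Anchors.} Let $A=(20L,0)$ and $A'=(0,40L)$, and let $J$ be the rotation by $\pi/2$.
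\begin{itemize}
\item In case (b), take $L=4$ and $\kappa=2p(r^{p-2}-1)$, which is nonzero because $p\neq2$. Let $g_u$ be the translation by $u/\kappa$, for $u\in\R^2$. Add a source of mass $4M$ at $A$. Add targets of mass $M$ at $A+e+\zeta/\kappa$ for the four signed coordinate unit vectors $e$.
\item In case (c), take $\kappa=4(h+L^2)$. Let $g_u$ be the rotation about the origin by the angle $u/\kappa$, for $u=u_1\in\R$. Add sources of mass $M$ at $A$ and $A'$, and targets of mass $M$ at $A+\zeta JA/\kappa$ and $A'+\zeta JA'/\kappa$. Finally add a source and a target of mass $M'$, placed so that both measures have barycenter $0$. These last two atoms tend to the origin as $M'\to\infty$.
\end{itemize}

Below, $K$ denotes computable bounds of polynomial bit length. They may depend on $p,\rho,L,W$, but not on $\eta,\zeta,M,M'$. Constants in $O(\cdot)$ depend only on $p$.

Consider the configuration with $u=\zeta=0$, with no displacements, and with the last two atoms at the origin. Some balanced plan uses only nearest targets. Apply Lemma~\ref{lem:stable} with $\Psi=0$ and with $\Phi$ the cost to the nearest target. It gives $u_0>0$ of polynomial bit length such that optimal plans still use only these pairs when $|u|$, $|\zeta|$ and all displacements are at most $u_0$. In this range the cost is a sum over the separate pieces.

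\paragraph{Cost of the gadgets.} Use coordinates centered at a gadget, and put $\xi_x=0$ for $x=x_*^\pm$. In case (b), a nearest-target pair at distance $r_x$ has cost
\[
r_x^p+p\,r_x^{p-2}(\xi_x+u/\kappa)\cdot(x-y)+O\big((|\xi_x|+|u|)^2\big).
\]
Subtract $p\,u\cdot(x-y)/\kappa$ from every cost. Its sum is linear in $u$ and is the same for all balanced plans. In the core $r_x=1+O(k\rho)$, so by \eqref{eq:xi} the remaining core costs are those of Lemma~\ref{lem:core}, up to terms depending only on the source and a first-order error $O(k\rho(|\xi_x|+|u|))$. The sources $x_*^\pm$ contribute
\[
\pi^\pm=p(r^{p-2}-1)\,u\cdot(y_k^\pm-y_*)/\kappa,\qquad\text{so that}\qquad\pi^+-\pi^-=u_1 .
\]

In case (c), $g_u$ is a rotation about the center of the gadget followed by a translation. For the quadratic cost, the translation adds the same amount to every balanced plan. This amount is linear in $u$ up to an error $K(\eta W+|u|)^2$. The rotation about the center gives the costs
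\[
|x+\xi_x-y|^2-2(u/\kappa)\,Jx\cdot y
\]
up to an error $K(|\xi_x|+|u|)^2$. In the core the second term is $O(|u|/L^2)$. The sources $x_*^\pm$ contribute $\pi^\pm=-2(u/\kappa)\,Jx_*^\pm\cdot(y_*-y_k^\pm)=\mp u/2$.

Put $\varepsilon=k\rho$ in case (b) and $\varepsilon=L^{-2}$ in case (c). Changing all costs by at most some amount changes the optimum by at most that amount times the mass. So Lemma~\ref{lem:core} shows that the two gadgets together cost
\begin{equation}\label{eq:gadgets}
C_1+\ell\cdot u-\eta(E_w+E_{w'})(u_1/\eta)+O\big(W\varepsilon(\eta W+|u|)+K(\eta W+|u|)^2\big).
\end{equation}
Here $C_1$ is independent of $u$, the vector $\ell$ is independent of $u$ and $\eta$, and $|\ell|\le K$. Both are explicit and can be computed to any polynomial number of bits.

\paragraph{Cost of the anchors.} In case (b), the function $B(t)=\sum_e|t-e|^p$ is even and convex, with Hessian $2p^2I$ at $0$. The anchor costs
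\[
M\,B\big((u-\zeta)/\kappa\big)=M\big(4+p^2|u-\zeta|^2/\kappa^2+O(|u-\zeta|^3)\big).
\]
In case (c), the anchors cost $M(|A|^2+|A'|^2)(u-\zeta)^2/\kappa^2$ up to an error $KM(|u|+|\zeta|)^3$, and the pair near the origin costs at most $KM^2/M'$. In both cases choose $M$ so that the coefficient of $|u-\zeta|^2$ is $1/\eta$, and take $\zeta=\eta\ell/2$. The linear term in \eqref{eq:gadgets} then cancels. With $v=u/\eta$, for $|u|\le u_0$ we obtain
\[
\OT\big((g_u)_\#\mu,\nu\big)=C_0+\eta\big(G(v)+\mathrm{err}(v)\big),\qquad G(v)=|v|^2-E_w(v_1)-E_{w'}(v_1),
\]
where
\[
|\mathrm{err}(v)|\le O(W\varepsilon)(W+|v|)+K\eta(W+|v|)^2+Ku_0(1+|v|^2)+KM^2/(\eta M').
\]
The last term is absent in case (b).

\paragraph{Distant transformations.} In case (b), every anchor target receives mass at least $M-W$ from the anchor source. For every $u$ the cost is therefore at least $(M-W)B((u-\zeta)/\kappa)$, while at $u=\zeta$ it is at most $4M+K$. Convexity and the positive Hessian give $B(t)-4\ge c_p\min\{|t|^2,|t|\}$ for some $c_p>0$. So every minimizer satisfies $|u-\zeta|^2\le K/M$ when $M$ is large.

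In case (c), let $g$ be any orthogonal map of the plane. Each anchor source sends mass at least $M-W$ to targets outside the gadgets. All of those targets except its own are at distance more than $1$ from its circle about the origin. The cost at $g_\zeta$ is at most $K$. For large $M$, a minimizer therefore moves both $A$ and $A'$ by at most $K/\sqrt M$. Since $A$ and $A'$ are perpendicular, it is a rotation by a small angle.

In both cases, for sufficiently small $\eta$ every minimizer is $g_u$ with $|u|\le u_0$.

\paragraph{The gap.} Put $\delta=1/(100(1+2W^2))$. Choose $\rho$ and $L$, then $u_0$, then $\eta$, and finally $M'$, so that $|\mathrm{err}(v)|\le\frac\delta2(1+|v|^2)$ and all earlier smallness requirements hold. Each choice needs only polynomially many bits. In case (b), round $M$, $\zeta/\kappa$ and $C_0$ to rationals, accurately enough that $|\mathrm{err}(v)|\le\delta(1+|v|^2)$. In case (c) all data are already rational.

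We have
\[
G(v)=\tfrac12\dist(v_1,Z_w)^2+\tfrac12\dist(v_1,Z_{w'})^2+|v|^2-v_1^2\ \ge\ \tfrac12|v|^2-W^2 .
\]
Hence $|\mathrm{err}|\le1/100+G/50$. If the \textsc{Partition} instance has a solution, then $G$ vanishes at a point with $|v|\le W$, and the minimum cost is at most $C_0+\eta/100$. Otherwise $G\ge1/4$ everywhere, and the minimum cost exceeds $C_0+\eta/5$. The threshold $C_0+\eta/8$ separates the two cases, and the construction has $O(k)$ atoms.

\paragraph{Higher dimensions, rigid motions and similarities.} Embed the plane in $\R^d$. A translation component orthogonal to the plane only increases the costs, which completes (b).

In case (c) both measures have barycenter $0$. Write $S_\mu=\int|x|^2\,d\mu$ and $S_\nu=\int|y|^2\,d\nu$. Under $x\mapsto sRx+t$, a balanced plan costs
\[
s^2S_\mu+S_\nu-2s\sum_{i,j}\gamma_{ij}\,Rx_i\cdot y_j+\mu(\R^d)\,|t|^2 .
\]
Let $H$ be the maximum of $\sum\gamma_{ij}Rx_i\cdot y_j$ over balanced plans and $R\in SO(d)$. For a fixed plan, the sum is at most the sum of the singular values of the planar matrix $\sum\gamma_{ij}y_jx_i^{T}$, and this bound is attained in $O(2)$. We showed above that the optimum over $O(2)$ and all plans is attained by a rotation. So $H$ is the same for every $d\ge2$, and it is positive.

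The optimal cost is $S_\mu+S_\nu-2H$ over rigid motions, and $S_\nu-H^2/S_\mu$ over similarities. The threshold above thus becomes a rational threshold for $H$, and then one for either problem. This completes (c). \qed

\end{document}
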